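# Necessary and Sufficient Conditions for Uniform Convergence of Generalized Conditional Fréchet Means, with Applications to Fréchet Regression and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized conditional Fréchet means minimize a cost over a metric space, with one minimization problem for each value of a predictor. Hong, Xu and Wood (2026) proved that they converge uniformly in the predictor under convexity, total boundedness and a law of large numbers that is uniform in both parameter and predictor. We replace these assumptions by conditions that are necessary and sufficient. Our first theorem allows set-valued means and signed local weights, and contains their result. For sample-average costs with unique minimizers, we show that a law of large numbers is needed only along curves fitted to fixed finite samples. Conversely, convergence of the means forces this law. This leads to a combinatorial dimension that characterizes distribution-free uniform convergence. In bounded Hadamard spaces the characterizations need no side conditions, and the empirical Fréchet mean has at most 48 times the minimax uniform risk for every indexed family of responses.

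## 1. Introduction

Networks, trees, shapes and probability distributions are often analyzed as points of a metric space. Their center is described by the Fréchet mean, and their dependence on a predictor $x$ by a conditional Fréchet mean (Petersen and Müller, 2019). Locating extrema or exceedance sets of such a mean requires an estimator that is accurate at all $x$ simultaneously.

Petersen and Müller (2019) and Chen and Müller (2022) obtain this uniformity from asymptotic equicontinuity of the estimator. Hong, Xu and Wood (2026), henceforth HXW, avoid equicontinuity and allow set-valued means. Their Theorem 2 has three hypotheses: a convexity and total boundedness condition (R0), a separation condition (R1) on the population cost $M$, and the uniform law

$$\sup_x\sup_\nu|\widehat M(\nu,x)-M(\nu,x)|=o_p(1)\tag{1}$$

for the empirical cost $\widehat M$.

Condition (1) is stronger than necessary. In Example 1 below it fails on every ball around the true mean, although the means converge uniformly at rate $n^{-1/2}$. We therefore ask exactly which part of (1) is needed. The answer has four parts.

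- Theorem 1 gives a necessary and sufficient condition in the set-valued setting, without convexity or compactness.
- Theorem 2 reduces the i.i.d. problem to the Glivenko–Cantelli property of real-valued classes indexed by $x$ alone, and proves the converse.
- Theorem 3 characterizes distribution-free uniform convergence by a shattering dimension, with upper and lower risk bounds.
- Corollaries 1 and 2 specialize these results to Fréchet regression and to Hadamard spaces, where the empirical mean is minimax up to a universal constant.

Section 2 states the general results and compares them with earlier work. Section 3 gives applications and examples, and Section 4 concludes. Proofs are in the supplementary material.

## 2. Uniform convergence of generalized conditional Fréchet means

Let $(\Omega,d)$ be a bounded, complete, separable metric space, scaled so that $d\le1$. No topology on the predictor space $\mathcal X$ is used. The population mean set $m(x)=\arg\min_\nu M(\nu,x)$ is assumed nonempty and compact, and $\pi(\nu,x)$ denotes a point of $m(x)$ nearest to $\nu$. For $\eta\ge0$, put

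$$\widehat m^\eta(x)=\{\nu:\widehat M(\nu,x)\le\inf\widehat M(\cdot,x)+\eta\},\qquad\widehat m=\widehat m^0 .$$

Write $d(A,B)=\sup_{a\in A}\inf_{b\in B}d(a,b)$, with $d(\emptyset,B)=0$.

We take $\mathcal X$ and all sample spaces to be standard Borel. The costs, their infima over $\nu$ (assumed finite) and $\pi$ are Borel. The suprema below are then universally measurable, and the Jankov–von Neumann theorem provides data-dependent choices of near-maximizers.

**Definition 1.** Let $e_n(\eta)=\mathbb E\sup_xd(\widehat m^\eta(x),m(x))$. The means are *uniformly consistent* if $\lim_{\eta\downarrow0}\limsup_ne_n(\eta)=0$.

Equivalently, $\sup_xd(\widehat m^{\eta_n}(x),m(x))=o_p(1)$ for every sequence of tolerances $\eta_n\to0$. The case $\eta_n=0$ is the conclusion of HXW. Define also

$$\omega(\eta)=\sup\{d(\nu,m(x)):x\in\mathcal X,\ M(\nu,x)\le\min M(\cdot,x)+\eta\},\qquad\rho_n(\eta)=\mathbb E\sup_x\operatorname{diam}\widehat m^\eta(x).$$

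We use three conditions.

**(C0)** Given a random element $\mathcal D_n$, called the design, $Z_1,\dots,Z_n$ are independent and $\widehat M=\bar M+\sum_{i=1}^n\xi_i$. Each $\xi_i$ depends only on $(\mathcal D_n,Z_i)$, has conditional mean zero, and satisfies

$$|\xi_i(\nu,x)-\xi_i(\nu',x)|\le w_i(x)\,d(\nu,\nu').$$

The functions $\bar M$ and $w_i$ depend only on $\mathcal D_n$. Moreover, $\sup_{\nu,x}|\bar M-M|=o_p(1)$ and $\sup_{i,x}w_i(x)=o_p(1)$. For some constant $K>0$, $\sup_x\sum_iw_i(x)\le K$ with probability tending to one.

**(C1)** $\omega(\eta)\to0$ as $\eta\downarrow0$.

**(C2)** $\lim_{\eta\downarrow0}\limsup_n\rho_n(\eta)=0$.

In regression the design consists of the covariates, and (C0) asks for vanishing bias and bounded total weight, with no dominant observation. Condition (C1) is (R1) of HXW, imposed on $\Omega$ only. Condition (C2) is a slightly weaker form of the empirical separation condition of Petersen and Müller (2019).

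Redraw the $Z_i$ independently given $\mathcal D_n$, and let $\check M$ and $\check m^\eta$ be computed from this copy. Let $B_1,\dots,B_n$ be i.i.d. Bernoulli$(\delta)$, independent of everything else. Put $\xi_i^\circ(\nu,x)=\xi_i(\nu,x)-\xi_i(\pi(\nu,x),x)$ and

$$H_n(\delta)=\mathbb E\sup_x\ \sup_{\nu\in\check m^{\sqrt\delta}(x)}\frac{\left|\sum_iB_i\xi_i^\circ(\nu,x)\right|}{\delta+\sum_iB_iw_i(x)} .$$

Here the noise is evaluated only at near-minimizers obtained from the copy.

**Theorem 1.** *Under (C0) and (C1), the following are equivalent.*

*(a) The means are uniformly consistent.*

*(b) $\lim_{\delta\downarrow0}\limsup_nH_n(\delta)=0$.*

*If every $m(x)$ is a singleton and $\check\nu(x)\in\check m^{1/n}(x)$ is a Borel selection, they are also equivalent to:*

*(c) Condition (C2) holds, and*

$$\sup_x\left|(\widehat M-M)(\check\nu(x),x)-(\widehat M-M)(m(x),x)\right|=o_p(1).$$

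Theorem 2 of HXW is a special case. If (1) holds, take $\mathcal D_n$ to be the whole sample and $\xi_i=w_i=0$, so that (C0) holds and $H_n=0$. In (c), the supremum over the parameter has disappeared.

### 2.1. A Glivenko–Cantelli characterization

Now let $Z_1,Z_2,\dots$ be i.i.d. with law $P$ on a space $\mathcal Z$, and let $P_n$ be the empirical measure. Consider a bounded Borel cost satisfying

$$|c_x(\nu,z)-c_x(\nu',z)|\le d(\nu,\nu').$$

Put $M_Q(\nu,x)=\int c_x(\nu,z)\,Q(dz)$, $M=M_P$ and $\widehat M=M_{P_n}$. Let $\mathcal P$ be a convex set of laws containing the point masses. We assume that $M_Q(\cdot,x)$ has a unique minimizer $m_Q(x)$ for all $Q\in\mathcal P$ and all $x$. Write $\omega_Q$ for the modulus $\omega$ of $M_Q$.

**Definition 2.** For finitely supported laws $\mu,\mu'$, the *contrast class* $\mathcal G_{\mu,\mu'}$ consists of the functions

$$g_x(z)=c_x(m_\mu(x),z)-c_x(m_{\mu'}(x),z),\qquad x\in\mathcal X .$$

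It is *$P$-Glivenko–Cantelli* if $\mathbb E\sup_x|(P_n-P)g_x|\to0$.

A contrast class has one function for each $x$, and depends on neither $P$ nor $n$.

**Theorem 2.** *(i) Let $P\in\mathcal P$. Suppose that (C1) and (C2) hold under $P$ and that every contrast class is $P$-Glivenko–Cantelli. Then the means are uniformly consistent under $P$, and $\sup_xd(m_{P_n}(x),m_P(x))\to0$ almost surely.*

*(ii) Conversely, if the means are uniformly consistent under every $P\in\mathcal P$, then all three hypotheses of (i) hold for every $P\in\mathcal P$.*

For the converse, cost differences must be recovered from the locations of minimizers. We do this by integrating along a path of contaminated laws (Lemma 2).

### 2.2. Distribution-free convergence and minimax risk

In this subsection $\mathcal P$ contains all laws, and $\omega^*=\sup_Q\omega_Q$. Define

$$R_n=\sup_P\mathbb E\sup_xd(m_{P_n}(x),m_P(x)),\qquad R_n^*=\inf_{\widetilde m}\sup_P\mathbb E\sup_xd(\widetilde m(x),m_P(x)),$$

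where the infimum is over all Borel estimators based on $n$ observations.

A class *$\gamma$-shatters* a finite set $F$ if there are levels $\ell(z)$, $z\in F$, with the following property. For every $A\subseteq F$, some member of the class is at least $\ell+\gamma$ on $A$ and at most $\ell-\gamma$ on $F\setminus A$. Let $\operatorname{fat}(\gamma)$ be the supremum of the sizes of sets that are $\gamma$-shattered by a single contrast class.

**Theorem 3.** *(i) We have $\lim_{\eta\downarrow0}\limsup_n\sup_Pe_n(\eta)=0$ if and only if $\omega^*(\eta)\to0$ as $\eta\downarrow0$ and $\operatorname{fat}(\gamma)<\infty$ for every $\gamma>0$.*

*(ii) If $\omega^*(\eta)\to0$ and $\operatorname{fat}(\gamma)=\infty$ for some $\gamma>0$, then $\inf_nR_n^*>0$.*

*(iii) Suppose that, for some $\lambda\in(0,1]$ and all $Q,\nu,x$,*

$$M_Q(\nu,x)-M_Q(m_Q(x),x)\ge\lambda\,d^2(\nu,m_Q(x)).\tag{2}$$

*Then there are absolute constants $C,c_0>0$ such that, for all $n\ge2$,*

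$$R_n^2\le C\inf_{0<t<1}\left\{\frac t\lambda+\frac{1+\operatorname{fat}(c_0t)\log(2/t)}{\lambda^2n}\right\},\tag{3}$$

$$R_n^*\ge\lambda\gamma^2/64\quad\text{whenever }\operatorname{fat}(\gamma)\ge\lambda\gamma n+2,\tag{4}$$

$$R_n\le16R_n^*+\frac1{\lambda\sqrt n}.\tag{5}$$

### 2.3. Comparison with related work

Dropping (R0) while keeping (1) is routine: the usual argmin argument applies (van der Vaart, 1998, Theorem 5.7). Likewise, the margin condition in Theorem 1 of HXW excludes distant minimizers without any convexity. Our contribution is the replacement of (1), together with the converses.

Recent uniform results give sufficient conditions. Im and Jeon (2026) and Im (2026) treat local regression with manifold-valued predictors. Aveni, Bladt and Mukherjee treat compact families of losses on Heine–Borel spaces. For a single mean in an infinite-dimensional space, Jaffe proves strong laws, while Escande, Brunel and Serres, and Schötz (2026) prove entropy-free bounds by stability. To our knowledge, the indexed families for which convergence is uniform have not been characterized before.

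For a single minimization problem, Vapnik and Chervonenkis (1991) equate a one-sided uniform law with *strict* consistency, which also involves restricted parameter sets. Shalev-Shwartz et al. (2010) show that ordinary consistency is governed by stability and needs no uniform law. Theorem 2 identifies the uniform law that becomes necessary when many problems are solved at once. For real-valued means, Theorem 3 corresponds to the characterization of Alon et al. (1997).

Several tools are borrowed:

- Lemma 1 builds on leave-one-out stability (Bousquet and Elisseeff, 2002) and on the use of subsamples in Shalev-Shwartz et al. (2010).
- The link between stability and the diameter of the set of near-minimizers appears in Caponnetto and Rakhlin (2006).
- Lemma 2 uses the envelope formula (Milgrom and Segal, 2002).
- Lemma 3 is the offset argument of Liang, Rakhlin and Sridharan (2015).

## 3. Uniform convergence for Fréchet regression and Hadamard-valued responses

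### 3.1. Fréchet regression

Let $(X_i,Y_i)$ be i.i.d. in $\mathcal X\times\Omega$, and suppose that $M(\nu,x)=\mathbb E[d^2(\nu,Y)\mid X=x]$ has a unique minimizer for each $x$. Let $\widehat M(\nu,x)=\sum_i\widehat w_i(x)d^2(\nu,Y_i)$, where the weights depend only on the covariates and may be negative. We assume the following.

**(U1)** $\sup_{\nu,x}|\sum_i\widehat w_i(x)M(\nu,X_i)-M(\nu,x)|=o_p(1)$.

**(U2)** There are $K$ and $k_n\to\infty$ such that, for each $\varepsilon>0$, the following hold with probability tending to one. For all $x$, $\|\widehat w(x)\|_1\le K$ and $\|\widehat w(x)\|_\infty\le1/k_n$. The set $\{\widehat w(x):x\in\mathcal X\}$ contains an $\varepsilon$-net for $\|\cdot\|_1$ with at most $e^{\varepsilon k_n}$ elements.

**Corollary 1.** *Under (C1), (U1) and (U2), Fréchet regression is uniformly consistent if and only if (C2) holds.*

Thus empirical separation, which HXW set out to avoid verifying, is exactly what is needed in any bounded Polish response space.

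For example, take $k$-nearest neighbor weights with ties broken by index. If the balls of $\mathcal X$ form a VC class, there are polynomially many weight vectors, so (U2) holds when $k/\log n\to\infty$.

### 3.2. Hadamard spaces

Let $\Omega$ also be a Hadamard space. Every law $Q$ on $\Omega$ then has a unique Fréchet mean $m$, and

$$\int\{d^2(\nu,y)-d^2(m,y)\}\,Q(dy)\ge d^2(\nu,m)\quad\text{for all }\nu\tag{6}$$

(Sturm, 2003, Propositions 4.3 and 4.4). In particular, (C2) is automatic in Corollary 1 for nonnegative weights that sum to one.

Let $f_x:\mathcal Z\to\Omega$, $x\in\mathcal X$, be any jointly Borel family, and take $c_x(\nu,z)=\frac12d^2(\nu,f_x(z))$. For instance, $f_x(z)$ may be the value at time $x$ of a trajectory $z$, with no continuity assumed.

**Corollary 2.** *(i) $\sup_xd(m_{P_n}(x),m_P(x))\to0$ in probability for every $P$ if and only if every contrast class is $P$-Glivenko–Cantelli for every $P$. The convergence is then almost sure.*

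*(ii) $R_n\to0$ if and only if $\operatorname{fat}(\gamma)<\infty$ for every $\gamma>0$.*

*(iii) $R_n^*\le R_n\le48R_n^*$ for every $n\ge2$.*

### 3.3. Examples

We omit the rescaling of metrics and costs. Let $T$ be the tree with center $o$ and countably many legs of length one, and let $y_I$ be the tip of leg $I$. If a law on the tips gives some tip mass $p>1/2$, its mean lies on that leg at distance $2p-1$ from $o$. Otherwise its mean is $o$.

**Example 1 (condition (1) is unnecessary, even locally).** Index the legs by the dyadic intervals of $\mathcal Z=[0,1)$. For each nonempty finite set $S$ of legs, with union $T_S$, glue $T_S\times[0,1]$ to $T$ along $T_S\times\{0\}$. The completion is a bounded separable Hadamard space in which $T$ is closed and convex (Bridson and Haefliger, 1999, Theorem II.11.1).

For $x\in\mathbb N$, put $f_x(z)=y_I$, where $I\ni z$ has length $2^{-x}$. All means lie in $T$, so

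$$\sup_xd(m_{P_n}(x),m_P(x))\le4\sup_I|P_n(I)-P(I)| .$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $R_n=O(n^{-1/2})$.

Now let $P$ be uniform, so that $m_P(x)=o$ for $x\ge1$. Let $S$ consist of the intervals of length $2^{-x}$ that contain an observation, and take $\nu=(o,t)\in T_S\times[0,1]$. Then $d^2(\nu,y_I)$ equals $1+t^2$ for $I\in S$ and $(1+t)^2$ otherwise. Hence $(M-\widehat M)(\nu,x)\ge t(1-n2^{-x})$. For every $n$ and every $t\in(0,1]$, it follows that

$$\sup_x\ \sup_{d(\nu,m(x))\le t}|\widehat M(\nu,x)-M(\nu,x)|\ge t .$$

**Example 2 (distances between responses do not decide convergence).** Index the legs by $\mathcal Z=\mathbb N$, and let $\mathcal X$ consist of the finite sets $S\subset\mathbb N$. In $T\times T\times[0,\sqrt2]$, put $f_S(z)=(y_z,o,0)$ for $z\in S$ and $f_S(z)=(o,y_z,\sqrt2)$ otherwise. Also put $f'_S(z)=(y_z,o,0)$ for all $z$.

In both families, distinct responses are at distance 2 for each $S$. The second family does not depend on $S$ and has $R_n=O(n^{-1/2})$. In the first, the last coordinate of $m_Q(S)$ is $\sqrt2\,Q(S^c)$. Taking $P$ uniform on $2n$ points and $S$ equal to the sample gives $R_n\ge1/\sqrt2$. So point masses $\mu,\mu'$ alone would not suffice in the definition of $\operatorname{fat}$.

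## 4. Conclusion

For the costs of Section 2.1, uniform convergence amounts to population separation, empirical separation, and a law of large numbers in the predictor along fixed fitted curves. Convexity is one way to obtain the two separation properties, and compactness is not needed.

Our results assume a bounded parameter space, and Theorems 2 and 3 assume unique minimizers. We do not claim that (3) and (4) match. In Hadamard spaces, Corollary 2 shows that the empirical mean attains the optimal rate, whatever that rate is.

# Supplementary material

## S1. Proofs of the results in Section 2

**Proof of Theorem 1.** Since $|\xi_i^\circ(\nu,x)|\le w_i(x)d(\nu,m(x))$, we have $H_n(\delta)\le e_n(\sqrt\delta)$. So (a) implies (b).

For the remaining implications, use (C0) to choose $\varepsilon_n\to0$ and design events $G_n$ with $\mathbb P(G_n)\to1$ on which

$$\sup|\bar M-M|\le\varepsilon_n,\qquad\sup_{i,x}w_i(x)\le\varepsilon_n,\qquad\sup_x\sum_iw_i(x)\le K .$$

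*(b) implies (a).* Fix $\psi\in(0,1]$ and $0<\delta\le\min\{\psi/4,(1+4K)^{-2}\}$, and take $n$ so large that $\varepsilon_n\le\psi/8$. Let

$$A_n=G_n\cap\Big\{\sup_xd(\widehat m^\delta(x),m(x))>\omega(\psi)\Big\}.$$

On $A_n$, select from the original data a point $\hat x$ and a point $\hat\nu\in\widehat m^\delta(\hat x)$ with $d(\hat\nu,m(\hat x))>\omega(\psi)$. The population excess cost of $\hat\nu$ exceeds $\psi$. Comparing $\hat\nu$ with $\pi(\hat\nu,\hat x)$ gives

$$\sum_i\xi_i^\circ(\hat\nu,\hat x)\le\delta-\psi+2\varepsilon_n\le-\psi/2 .$$

Given the data, the sums $\sum_iB_i\xi_i^\circ(\hat\nu,\hat x)$ and $\sum_iB_iw_i(\hat x)$ have variance at most $\delta K\varepsilon_n$. By Chebyshev's inequality, outside a subset of $A_n$ of probability $o(1)$,

$$\Big|\sum_iB_i\xi_i^\circ(\hat\nu,\hat x)\Big|\ge\delta\psi/4,\qquad\sum_iB_iw_i(\hat x)\le2K\delta.\tag{S1}$$

Form $\widetilde M$ by replacing $Z_i$ with its copy whenever $B_i=1$. Under (S1), the function $(\widetilde M-\widehat M)(\cdot,\hat x)$ has oscillation at most $4K\delta$. Since $(1+4K)\delta\le\sqrt\delta$, the point $\hat\nu$ is a $\sqrt\delta$-minimizer of $\widetilde M(\cdot,\hat x)$.

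Given $\mathcal D_n$ and $(B_i)$, the pair $(\widetilde M,(Z_i)_{B_i=1})$ has the same law as $(\check M,(Z_i)_{B_i=1})$. Therefore

$$H_n(\delta)\ge\frac{\psi}{4(1+2K)}\{\mathbb P(A_n)-o(1)\},$$

and so

$$\limsup_ne_n(\delta)\le\omega(\psi)+\frac{4(1+2K)}\psi\limsup_nH_n(\delta).$$

Let $\delta\downarrow0$ and then $\psi\downarrow0$.

*Equivalence with (c).* Put $W(x)=\sum_i\xi_i^\circ(\check\nu(x),x)$. By (C0), the display in (c) is equivalent to $\sup_x|W(x)|=o_p(1)$. We have $\rho_n\le2e_n$, and $|W(x)|\le Kd(\check\nu(x),m(x))$ on $G_n$. So (a) implies (c).

Conversely, for $1/n\le\sqrt\delta$, replacing $\nu$ by $\check\nu(x)$ in $H_n(\delta)$ gives

$$H_n(\delta)\le\rho_n(\sqrt\delta)+\mathbb P(G_n^c)+\delta^{-1}\,\mathbb E\Big[1_{G_n}\sup_x\Big|\sum_iB_i\xi_i^\circ(\check\nu(x),x)\Big|\Big].$$

The terms with $B_i=0$ have mean zero given the design, the copy, $(B_i)$ and $(Z_i)_{B_i=1}$. By Jensen's inequality, the last expectation is at most $\mathbb E[1_{G_n}\sup_x|W(x)|]$. Under (c) this tends to zero by bounded convergence, and (C2) then gives (b). ∎

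The next lemma compares the full fit with a fit to $k$ observations, at a predictor value chosen from the data. Put $s_k=\mathbb E\sup_xd(m_{P_k}(x),m_{P_{k+1}}(x))$. Optimality of $m_{P_{k+1}}$ gives, for each $x$,

$$M_{P_k}(m_{P_{k+1}})-M_{P_k}(m_{P_k})\le d(m_{P_k},m_{P_{k+1}})/k .$$

Consequently

$$s_k\le\rho_k(1/k),\qquad\text{and}\qquad s_k\le1/(\lambda k)\ \text{ under (2)}.\tag{S2}$$

**Lemma 1.** *Let $1\le k<n$, and let $\hat x$ be a symmetric function of $Z_1,\dots,Z_n$. Let $P_k'$ be the empirical measure of an independent sample of size $k$, and $P_{k,n}$ that of $Z_{k+1},\dots,Z_n$. Put $a=m_{P_k}(\hat x)$ and $a'=m_{P_k'}(\hat x)$, and let $g_x\in\mathcal G_{P_k,P_k'}$. With costs and means evaluated at $\hat x$,*

$$\mathbb E[\widehat M(a)-\widehat M(\widehat m)]\le s_k,\qquad\mathbb E[M(a')-M(m)]\le s_k,$$

$$\mathbb E[M(a)-M(m)]\le2s_k+\mathbb E(P-P_{k,n})g_{\hat x}.$$

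*Proof.* Put $v=\mathbb E\widehat M(\widehat m)$. For $i\le j\le n$, exchangeability and the symmetry of $\hat x$ give

$$\mathbb E\,c(m_{P_j},Z_i)=\mathbb EM_{P_j}(m_{P_j})\le\mathbb EM_{P_j}(\widehat m)=v .$$

Taking $j=k$ gives $\mathbb E\,c(a,Z_i)\le v$ for $i\le k$. Taking $j=k+1$ and using the Lipschitz property gives $\mathbb E\,c(a,Z_i)=\mathbb E\,c(a,Z_{k+1})\le v+s_k$ for $k<i\le n$. Averaging over $i$ proves the first inequality.

For fixed $x$, similarly,

$$\mathbb EM(m_{P_k}(x),x)=\mathbb E\,c_x(m_{P_k}(x),Z_{k+1})\le\mathbb EM_{P_{k+1}}(m_{P_{k+1}}(x),x)+s_k\le M(m(x),x)+s_k.\tag{S3}$$

Since $P_k'$ is independent of $\hat x$, the second inequality follows.

Finally, $\mathbb E\,c(a',Z_i)=\mathbb E\widehat M(a')\ge v$ for every $i\le n$, so $\mathbb EP_{k,n}g_{\hat x}\le s_k$. The identity $M(a)-M(m)=Pg_{\hat x}+M(a')-M(m)$ gives the third inequality. ∎

Choose $\hat x$ to nearly maximize $d(\widehat m(x),m(x))$. Sorting the sample in a Borel order beforehand makes this choice symmetric. Bound $d(\widehat m,m)$ by $d(\widehat m,a)+d(a,m)$, and apply Markov's inequality to the empirical and population excess costs of $a$. For every $\eta>0$ this gives

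$$e_n(0)\le\rho_n(\eta)+\omega_P(\eta)+\frac{3s_k+\Delta_{k,n}}\eta,\qquad\Delta_{k,n}=\mathbb E\sup_x(P-P_{k,n})g_x.\tag{S4}$$

**Lemma 2.** *Let $g_x\in\mathcal G_{\mu,\mu'}$ and $0<s\le1/2$. For $Q\in\mathcal P$ and $t\in[0,1]$, put*

$$Q^t=(1-s)\{t\mu+(1-t)\mu'\}+sQ .$$

*Let $r=\max\{\omega_\mu(2s),\omega_{\mu'}(2s)\}$. Then for all $Q,\widetilde Q\in\mathcal P$ and all $x$,*

$$|(Q-\widetilde Q)g_x|\le2r+\frac2s\int_0^1d\big(m_{Q^t}(x),m_{\widetilde Q^t}(x)\big)\,dt .$$

*Under (2), this also holds with $r=2s/\lambda$.*

*Proof.* Suppress $x$. The function $V(t)=\min M_{Q^t}$ is concave and Lipschitz, with supergradient $(1-s)(M_\mu-M_{\mu'})(m_{Q^t})$ at $t$. Hence

$$V(1)-V(0)=(1-s)\int_0^1(M_\mu-M_{\mu'})(m_{Q^t})\,dt .$$

Optimality of $m_{Q^1}$ gives $M_\mu(m_{Q^1})-M_\mu(m_\mu)\le2s\,d(m_{Q^1},m_\mu)$. Thus $d(m_{Q^1},m_\mu)\le r$ for either choice of $r$. Evaluating $M_{Q^1}$ at $m_\mu$ and at $m_{Q^1}$ shows that

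$$0\le(1-s)M_\mu(m_\mu)+sM_Q(m_\mu)-V(1)\le sr .$$

The same holds with $\mu'$ and $V(0)$. It follows that $Qg_x$ is within $r$ of

$$\frac{1-s}s\left\{\int_0^1(M_\mu-M_{\mu'})(m_{Q^t})\,dt-M_\mu(m_\mu)+M_{\mu'}(m_{\mu'})\right\}.$$

Subtract the corresponding expression for $\widetilde Q$, and use that $M_\mu-M_{\mu'}$ is 2-Lipschitz. ∎

**Proof of Theorem 2.** (i) Fix $k$ and condition on $(P_k,P_k')$. The Glivenko–Cantelli property and bounded convergence give $\Delta_{k,n}\to0$ as $n\to\infty$. By (C2) and (S2), $s_k\to0$. In (S4), let $n\to\infty$, then $k\to\infty$, then $\eta\downarrow0$. This gives $e_n(0)\to0$. Uniform consistency follows from $e_n(\eta)\le e_n(0)+\rho_n(\eta)$.

For almost sure convergence, fix $\zeta>0$ and put

$$\Gamma_n=\inf\{\widehat M(\nu,x)-\widehat M(m(x),x):x\in\mathcal X,\ d(\nu,m(x))>\zeta\}.$$

We may assume the index set is nonempty. For some $\eta>0$ and all large $n$, with probability at least $1/2$ both $\sup_xd(\widehat m^\eta,m)\le\zeta$ and $\sup_xd(\widehat m,m)\le\eta/2$. On that event $\Gamma_n\ge\eta/2$.

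Changing one observation changes $\Gamma_n$ by at most $2/n$. McDiarmid's inequality therefore gives $\mathbb E\Gamma_n\ge\eta/2-o(1)$, and then that $\mathbb P(\Gamma_n\le0)$ decays exponentially. When $\Gamma_n>0$ we have $\sup_xd(\widehat m,m)\le\zeta$. The Borel–Cantelli lemma completes the proof of (i).

(ii) Condition (C2) follows from $\rho_n\le2e_n$.

For (C1), fix $(\nu,x)$ with population excess cost at most $\eta/4$. Its empirical excess cost is at most $\widehat M(\nu)-\widehat M(m)+d(m,\widehat m)$, which has mean at most $\eta/4+e_n(0)$. If $e_n(0)\le\eta/4$, Markov's inequality gives $\mathbb P\{\nu\in\widehat m^\eta(x)\}\ge1/2$. Hence

$$\omega_P(\eta/4)\le2e_n(\eta)\quad\text{whenever }e_n(0)\le\eta/4,\tag{S5}$$

which proves (C1).

For the contrast classes, fix $\mu,\mu',s,t$ and take $Q=P$ and $\widetilde Q=P_n$ in Lemma 2. Generate $\lfloor n/s\rfloor$ i.i.d. observations from $Q^t\in\mathcal P$ as follows. With probability $s$, take the next unused member of $Z_1,Z_2,\dots$. Otherwise draw from $t\mu+(1-t)\mu'$.

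The number of $Z_i$ used is $n\{1+o_p(1)\}$, and $\mu,\mu'$ have finite support. The empirical measure of this sample is therefore within $o_p(1)$ of $\widetilde Q^t$ in total variation. So $m_{\widetilde Q^t}(x)$ is an $o_p(1)$-minimizer of its empirical cost, simultaneously for all $x$. Uniform consistency under $Q^t$ gives

$$\mathbb E\sup_xd\big(m_{\widetilde Q^t}(x),m_{Q^t}(x)\big)\to0 .$$

Lemma 2 and bounded convergence in $t$ now yield $\limsup_n\mathbb E\sup_x|(P_n-P)g_x|\le2r$. Since (C1) holds at $\mu$ and $\mu'$, we have $r\to0$ as $s\downarrow0$. ∎

The next lemma uses Theorem 1 of Mendelson and Vershynin (2003). It states that, under any probability measure, a class of functions bounded by one has $L_2$ covering number at most $(2/t)^{Cv}$ at radius $t\in(0,1)$. Here $v$ is its shattering dimension at scale $c_0t$, and $C,c_0$ are absolute constants.

**Lemma 3.** *For every contrast class, every $P$, every $l\ge1$ and all $\theta,t\in(0,1)$,*

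$$\mathbb E\sup_x\{(P-P_l)g_x-\theta\|g_x\|_\infty^2\}\le3t+\frac{4C\operatorname{fat}(c_0t)\log(2/t)}{\theta l}.$$

*Proof.* Let $\epsilon_i$ be independent random signs. By symmetrization and $P_lg_x^2\le\|g_x\|_\infty^2$, the left side is at most

$$2\,\mathbb E\sup_x\Big\{\frac1l\sum_i\epsilon_ig_x(Z_i)-\frac\theta2P_lg_x^2\Big\}.$$

Given the sample, take a $t$-net in $L_2(P_l)$ of size $N$. If $h$ is within $t$ of $g_x$, then $P_lg_x^2\ge P_lh^2/2-t^2$. The supremum is therefore at most $t+\theta t^2/2+l^{-1}\max_hS_h$, where

$$S_h=\sum_i\{\epsilon_ih(Z_i)-\theta h(Z_i)^2/4\}.$$

Since $\mathbb E_\epsilon e^{\theta S_h/2}\le1$, we have $\mathbb E_\epsilon\max_hS_h\le2\theta^{-1}\log N$. Insert the covering bound. ∎

**Proof of Theorem 3.**

*Step 1: lower bounds.* Suppose that $\mathcal G_{\mu,\mu'}$ $\gamma$-shatters $2q$ points $z_j^\pm$, $j\le q$. Suppose also that $q\ge2sn$ and that Lemma 2 holds with $r\le\gamma/4$. We claim that

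$$R_n^*\ge s\gamma/8.\tag{S6}$$

Draw $\sigma$ uniformly from $\{\pm\}^q$, and let $U_\sigma$ be uniform on $\{z_j^{\sigma_j}:j\le q\}$. Generate $n$ observations from $U_\sigma^t$. Each one, with probability $s$, picks a uniform index $j$ and equals $z_j^{\sigma_j}$; otherwise it is drawn from $t\mu+(1-t)\mu'$. The set $J$ of picked indices satisfies $\mathbb E|J|\le q/2$.

Let $\sigma'$ equal $\sigma$ on $J$ and $-\sigma$ elsewhere. Then $(\sigma',\text{sample})$ has the same law as $(\sigma,\text{sample})$, and the law of $(\sigma,\sigma')$ does not depend on $t$. The triangle inequality through an arbitrary estimator gives, for every $t$,

$$\mathbb E\sup_xd\big(m_{U_\sigma^t}(x),m_{U_{\sigma'}^t}(x)\big)\le2R_n^* .$$

Apply shattering to the support of $U_\sigma$ and to its complement. The two resulting values of $(U_\sigma-U_{\sigma'})g_x$ differ by at least $4\gamma(1-|J|/q)$. Hence $\mathbb E\sup_x|(U_\sigma-U_{\sigma'})g_x|\ge\gamma$. Lemma 2 gives $\gamma\le\gamma/2+4R_n^*/s$, which is (S6).

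For (ii), fix $s\le1/2$ with $\omega^*(2s)\le\gamma/4$. Then (S6) applies for every $n$. For (4), note that shattering forces $\gamma\le1$, and take $s=\lambda\gamma/8$ and $q=\lceil2sn\rceil$.

*Step 2: part (i).* Assume the convergence in (i). Then (S5) holds uniformly in $P$ and gives $\omega^*(\eta)\to0$. Also $R_n^*\le R_n\to0$, so (ii) shows that $\operatorname{fat}$ is finite at every scale.

Conversely, $\rho_n\le2\omega^*$, so $s_k\le2\omega^*(1/k)$. Apply Lemma 3 conditionally on $(P_k,P_k')$. Since $\|g_x\|_\infty\le1$, we get $\limsup_n\sup_P\Delta_{k,n}\le\theta+3t$ for all $\theta,t\in(0,1)$. Now (S4) gives $\sup_Pe_n(0)\to0$. Finally, $e_n(\eta)\le e_n(0)+\omega^*(\eta)$.

*Step 3: inequality (3).* Use Lemma 1 with $k=\lfloor n/2\rfloor$. Let $L$ be the bound of Lemma 3 with $l=n-k$ and $\theta=\lambda/4$. Since $\|g_{\hat x}\|_\infty\le d(a,a')$, condition (2) gives

$$\lambda\,\mathbb Ed^2(a,m)\le2s_k+L+\tfrac\lambda2\,\mathbb Ed^2(a,m)+\tfrac\lambda2\,\mathbb Ed^2(a',m).$$

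By Lemma 1 and (2), both $\lambda\,\mathbb Ed^2(a',m)$ and $\lambda\,\mathbb Ed^2(a,\widehat m)$ are at most $s_k$. Thus $\lambda\,\mathbb Ed^2(a,m)\le5s_k+2L$, and

$$\lambda\,\mathbb Ed^2(\widehat m(\hat x),m(\hat x))\le12s_k+4L .$$

Let $\hat x$ nearly maximize the distance, and use (S2).

*Step 4: inequality (5).* Fix $P$. Let $\phi(j)$ be the expected uniform distance between the empirical means before and after $j$ specified observations are redrawn. For $j\ge1$, cover $\{1,\dots,n\}$ by $\lceil n/j\rceil$ sets of size $j$ and redraw them in turn. The final sample is independent of the first, so $\phi(n)\le\lceil n/j\rceil\phi(j)$. Hence $\phi(j)\ge j\phi(n)/(2n)$ for $0\le j\le n$.

Let $\widetilde m$ be any estimator, with worst-case risk $R$. Apply it to $n$ draws with replacement from $Z_1,\dots,Z_n$. Conditionally these are i.i.d. from $P_n$, so $\mathbb E\sup_xd(\widetilde m,m_{P_n})\le R$.

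Now redraw the $N$ observations that were never picked. This changes neither $\widetilde m$ nor the joint law of the sample and the picked indices. The triangle inequality gives $\mathbb E\phi(N)\le2R$. Since $\mathbb EN=n(1-1/n)^n\ge n/4$, we obtain $\phi(n)\le16R$, and so $\phi(n)\le16R_n^*$.

Let $P_n'$ come from an independent sample. Average the inequality $d(m_{P_n},m_P)\le d(m_{P_n},m_{P_n'})+d(m_{P_n'},m_P)$ over $P_n'$ before taking the supremum over $x$. This gives

$$R_n\le16R_n^*+\sup_P\sup_x\mathbb E\,d(m_{P_n}(x),m_P(x)).\tag{S7}$$

By (2), (S2) and (S3), the last term is at most $1/(\lambda\sqrt n)$. ∎

## S2. Proofs of the results in Section 3

**Proof of Corollary 1.** Condition (C0) holds with $\mathcal D_n=(X_1,\dots,X_n)$, $w_i=4|\widehat w_i|$ and

$$\xi_i(\nu,x)=\widehat w_i(x)\{d^2(\nu,Y_i)-M(\nu,X_i)\}.$$

A Borel selection $\check\nu$ exists because the cost is continuous in $\nu$ and $\Omega$ is separable. By Theorem 1, it suffices to show that (C2) implies $\sup_x|W(x)|=o_p(1)$, where $W(x)=\sum_i\xi_i^\circ(\check\nu(x),x)$.

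Fix $\varepsilon>0$ and $n\ge1/\varepsilon$. Work on the design event on which the bounds in (U2) hold and the supremum in (U1) is at most $\varepsilon$. Let $\widehat w(x_j)$ be the net points. Given the design and the copy, each $W(x_j)$ is sub-Gaussian with variance proxy $K/k_n$, by Hoeffding's lemma. So the conditional mean of $\max_j|W(x_j)|$ is at most $\{2K(\varepsilon+k_n^{-1}\log2)\}^{1/2}$.

Suppose that $\|\widehat w(x)-\widehat w(x_j)\|_1\le\varepsilon$. Then $\check\nu(x)\in\check m^{3\varepsilon}(x_j)$. Also $|M(\cdot,x)-M(\cdot,x_j)|\le3\varepsilon$, so $d(m(x),m(x_j))\le\omega(6\varepsilon)$. Therefore

$$|W(x)-W(x_j)|\le2\varepsilon+4K\{\operatorname{diam}\check m^{3\varepsilon}(x_j)+\omega(6\varepsilon)\}.$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$, using (C1) and (C2). ∎

**Proof of Corollary 2.** The cost is 1-Lipschitz, and (6) gives (2) with $\lambda=1/2$. Hence $\omega^*(\eta)\le\sqrt{2\eta}$. Conditions (C1) and (C2) therefore hold for every law, and uniform consistency is equivalent to $e_n(0)\to0$. Parts (i) and (ii) follow from Theorems 2 and 3.

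For (iii), put $D=\sup_x\operatorname{diam}f_x(\mathcal Z)$. The closed convex hull of $f_x(\mathcal Z)$ has diameter at most $D$, because balls are convex. It contains every $m_Q(x)$, because projection onto it is 1-Lipschitz. Rescaling this hull and applying the pointwise bound after (S7) shows that the last term of (S7) is at most $2D/\sqrt n$.

Next fix $x$ and two points $z\ne z'$. Consider the two laws on $\{z,z'\}$ that give $z$ mass $1/2$ and $1/2+h$, where $h=1/(4\sqrt n)$. Their means at $x$ lie on the geodesic from $f_x(z)$ to $f_x(z')$, at distance $h\,d(f_x(z),f_x(z'))$ from each other.

The Kullback–Leibler divergence of the second $n$-fold product from the first is at most $4nh^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Le Cam's two-point bound gives $R_n^*\ge h\,d(f_x(z),f_x(z'))/4$. Taking suprema yields $R_n^*\ge D/(16\sqrt n)$. Thus (S7) gives $R_n\le16R_n^*+32R_n^*=48R_n^*$. ∎
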